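\documentclass[aps,prx,reprint,floatfix,nofootinbib,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ot}{\otimes}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Extremality of stabilizer states along quantum convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Bu states that a convex function invariant under local unitaries is no larger at the mean stabilizer state of $\rho$ than at $\rho$. We refine this inequality into a comparison of the convolutions that lie between the two states. For qudits of odd prime dimension, one weighted self-convolution lies below another, for all states and all such functions, exactly when its list of weights contains the other list up to an overall sign. The excess over the stabilizer value then contracts by an explicit state-dependent factor, which is exponentially small in the number of added copies. As a result, all these functions are monotone along a periodic subsequence of the repeated qudit convolution. For the qubit convolution they are monotone at every step. We also determine, in odd prime dimension, when separability passes from one weighted self-convolution to another. Finally, we settle the question of whether the entanglement of formation is monotone under convolution. It is monotone for qubits. For every nontrivial discrete beam splitter in odd prime dimension, and suitable states on sufficiently many qudits, the first step multiplies it by a factor arbitrarily close to the optimal value $2$, and any prescribed later step turns a separable state into a distillable one.
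\end{abstract}

\maketitle

\section{Introduction}

Stabilizer states are the basic objects of quantum error correction and of the classical simulation of Clifford circuits~\cite{Gottesman}. They are also the finite-dimensional counterparts of Gaussian states. In odd dimension, the pure stabilizer states are the pure states with nonnegative Wigner function~\cite{Gross}. Bu, Gu and Jaffe gave the analogy a dynamical form by introducing a quantum convolution $\boxtimes$. Up to Pauli displacements, the repeated convolutions $\boxtimes_L\rho$ of a state converge to a stabilizer state $\M(\rho)$, called its mean state~\cite{BGJa,BGJb,BGJc}.

Gaussian states extremize many information measures at fixed covariance matrix~\cite{WGC}. Bu proved a discrete version of this principle~\cite[Theorem 4]{Bu}: if $F$ is convex and invariant under local unitaries, then
\begin{equation}\label{eq:Bu}
F(\rho)\ge F(\M(\rho)).
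\end{equation}
This compares the two ends of the central limit theorem, and leaves open how $F$ behaves in between.

The known results on the intermediate states concern spectra and entropies. Convolution makes the spectrum more mixed and increases the entropy~\cite{BGJa,BGJb,BGJc}. It also increases the entropy of a subsystem and the conditional R\'enyi entropies of order at least $1/2$~\cite{Bu}. More recently, Goodarzi constructed convolutions of many inputs with general weights, and proved monotonicity and submodularity of their von Neumann entropy~\cite{Goodarzi}. These results do not cover general measures of mixed-state entanglement. Extending monotonicity to the entanglement of formation was proposed as a problem in~\cite{Bu}.

In this work, we strengthen~\eqref{eq:Bu} with no additional assumption on $F$. In odd prime dimension, we find all pairs of weighted self-convolutions that are ordered by every such $F$ on every state. For these pairs we show that the excess of $F$ over $F(\M(\rho))$ contracts by an explicit factor. Inequality~\eqref{eq:Bu} thereby becomes a monotone chain that converges exponentially fast. For every other pair, the order is violated by a convex entanglement measure.

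We then classify the pairs for which separability of one convolution forces separability of the other. The classification shows that entanglement can vanish and reappear under the repeated qudit convolution. A separate construction shows that the first convolution can almost double the entanglement of formation. Hence the problem in~\cite{Bu} has a negative answer at every step of every nontrivial beam splitter convolution in odd prime dimension. For the qubit convolution, the answer is positive.

Our positive results combine the Pauli averaging argument of~\cite{Bu} with twisted positive definite functions. The product rule for these functions is classical in continuous phase space~\cite{Werner,Narcowich}, and is used for discrete convolutions in~\cite{Goodarzi}. Most of the new work lies in the converse statements and the entanglement constructions.

\section{Preliminary}

Consider $n$ qudits of dimension $d$, with phase space $V^n=\Z_d^n\times\Z_d^n$. Let $\omega=e^{2\pi i/d}$, $X\ket{j}=\ket{j+1}$ and $Z\ket{j}=\omega^j\ket{j}$. The Pauli operator of $x=(p,q)\in V^n$ is $w(x)=\omega^{-2^{-1}p\cdot q}Z^pX^q$ for odd prime $d$, and $w(x)=i^{-p\cdot q}Z^pX^q$ for $d=2$. For other $d$ the phase will not matter. In all cases,
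\[
w(x)w(y)=\omega^{[x,y]}w(y)w(x),
\]
where $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$.

A state is determined by its characteristic function $\Xi_\rho(x)=\Tr[\rho\, w(x)^\dag]$. The set
\[
G_\rho=\{x\in V^n:|\Xi_\rho(x)|=1\}
\]
labels the Pauli operators that act as scalars on the support of $\rho$. It is therefore a subgroup, and these operators commute. The mean state $\M(\rho)$ is the stabilizer state whose characteristic function equals $\Xi_\rho$ on $G_\rho$ and vanishes elsewhere~\cite{BGJa,BGJb}. We put $\eta_0(\rho)=1$ and, for $k\ge1$,
\begin{equation}\label{eq:eta}
\eta_k(\rho)=\min\Big\{1,\ \frac{1}{|G_\rho|}\sum_{x\notin G_\rho}|\Xi_\rho(x)|^k\Big\}.
\end{equation}
For each fixed $\rho$, this tends to zero exponentially in $k$.

Let $d$ be an odd prime, and let $s,t\in\Z_d$ satisfy $s^2+t^2=1$. We always assume that the pair is nontrivial, meaning $st\ne0$. Such pairs exist for $d\ge7$. The convolution $\rho\boxtimes\sigma$ is obtained from $\rho\ot\sigma$ by applying the discrete beam splitter
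\begin{equation}\label{eq:BS}
\ket{x}\ket{y}\mapsto\ket{sx+ty}\ket{-tx+sy}
\end{equation}
and discarding the second register. It satisfies $\Xi_{\rho\boxtimes\sigma}(x)=\Xi_\rho(sx)\Xi_\sigma(tx)$~\cite{BGJa,BGJb}. As in~\cite{Bu}, we set $\boxtimes_0\rho=\rho$ and $\boxtimes_{L+1}\rho=(\boxtimes_L\rho)\boxtimes\rho$.

More generally, for any odd prime $d$, a \emph{weight list} is a multiset $\ba=(a_1,\dots,a_m)$ of nonzero elements of $\Z_d$ with $\sum_ia_i^2=1$. It defines a state $\boxtimes_\ba\rho$ by
\begin{equation}\label{eq:conv}
\Xi_{\boxtimes_\ba\rho}(x)=\prod_{i=1}^m\Xi_\rho(a_ix);
\end{equation}
see~\cite[Theorem 3.2]{Goodarzi} or Lemma~\ref{lem:pos} below. We write $|\ba|=m$ and $\lambda\ba=(\lambda a_1,\dots,\lambda a_m)$. The inclusion $\subseteq$ and the union $\sqcup$ of lists count multiplicities. The repeated convolution $\boxtimes_L\rho$ has the weight list
\begin{equation}\label{eq:aL}
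\ba^{(L)}=(s^L,\ t,\ ts,\dots,ts^{L-1}).
\end{equation}

We call a real-valued function $F$ on $n$-qudit states \emph{admissible} if it is convex and, for some partition of the qudits among parties, invariant under local unitaries. These are the hypotheses of~\eqref{eq:Bu}. Continuity is not required.

A bipartite state is a state whose qudits are divided between two parties $A$ and $B$. An \emph{entanglement measure} is a nonnegative function that vanishes on separable states and does not increase under channels implemented by local operations and classical communication (LOCC). Every LOCC channel is \emph{separable}, that is, it has Kraus operators that are products across the cut. We write $E_F$ for the entanglement of formation and $E_D$ for the distillable entanglement, both in ebits~\cite{BDSW}.

\section{Main results}

We first compare convolutions through all admissible functions, and then turn to entanglement. The proofs are collected in the Appendix.

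{\bf\textit{Extremality along quantum convolution.---}}Our main theorem decides when~\eqref{eq:Bu} extends to a pair of convolutions.

\begin{thm}[\bf General result]\label{thm:main}
Let $d$ be an odd prime, and let $\ba,\bb$ be weight lists. The following are equivalent, where $\rho$ ranges over states on any number of qudits.
\begin{enumerate}
\item[(i)] $\bb\subseteq\ba$ or $-\bb\subseteq\ba$.
\item[(ii)] For every $\rho$, the state $\boxtimes_\ba\rho$ is a mixture of states $U(\boxtimes_\bb\rho)U^\dag$, with each $U$ a tensor product of single-qudit unitaries.
\item[(iii)] $F(\boxtimes_\ba\rho)\le F(\boxtimes_\bb\rho)$ for every $\rho$ and every admissible $F$.
\item[(iv)] $E(\boxtimes_\ba\rho)\le E(\boxtimes_\bb\rho)$ for every bipartite $\rho$ and every convex continuous entanglement measure $E$.
\item[(v)] For every bipartite $\rho$, some separable channel maps $\boxtimes_\bb\rho$ to $\boxtimes_\ba\rho$.
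\end{enumerate}
When they hold, every $\rho$ and every admissible $F$ satisfy
\begin{align}
0&\le F(\boxtimes_\ba\rho)-F(\M(\rho))\nonumber\\
&\le\eta_{|\ba|-|\bb|}(\rho)\,\big[F(\boxtimes_\bb\rho)-F(\M(\rho))\big].\label{eq:main}
\end{align}
\end{thm}

The case $\ba=\bb=(1)$ of~\eqref{eq:main} is~\eqref{eq:Bu}. The contraction factor depends neither on $F$ nor on the partition. Statement (ii) also gives monotonicity for entanglement measures that are not convex, such as the logarithmic negativity. The channel in (v) may depend on $\rho$, so the obstruction to monotonicity persists even when the parties know the state.

For the repeated convolution, condition (i) can be made explicit.

\begin{cor}[\bf Monotonicity with a period]\label{cor:period}
Let $d$ be an odd prime, let $(s,t)$ be nontrivial, and let $k\ge1$. The inequality
\[
F(\boxtimes_{L+k}\rho)\le F(\boxtimes_L\rho)
\]
holds for all $L\ge0$, all states $\rho$ and all admissible $F$ if and only if
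\begin{equation}\label{eq:period}
s^k=\pm1\quad\text{or}\quad ts^j=1\ \text{ for some }0\le j<k.
\end{equation}
In particular, if $\kappa$ is the multiplicative order of $s^2$, then
\[
F(\rho)\ge F(\boxtimes_\kappa\rho)\ge F(\boxtimes_{2\kappa}\rho)\ge\dots\ge F(\M(\rho)).
\]
The whole sequence $F(\boxtimes_L\rho)$ converges exponentially fast to $F(\M(\rho))$.
\end{cor}

The period $\kappa$ divides $(d-1)/2$ and is independent of the number of qudits. It follows that the moving average $\kappa^{-1}\sum_{j=0}^{\kappa-1}F(\boxtimes_{L+j}\rho)$ is nonincreasing at every step. On the other hand, \eqref{eq:period} never holds for $k=1$.

{\bf Example: Attaining the contraction factor--}
Take $d=7$ and $s=t=2$, so that $\kappa=3$. Let $F$ be the largest eigenvalue of a one-qudit state, and let $\rho=(1+\gamma)I/7-\gamma\proj{0}$ with $0<\gamma<1/6$. Then $\M(\rho)=I/7$ and $\eta_3(\rho)=6\gamma^3$, while
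\[
\boxtimes_3\rho=I/7+\gamma^4(\proj{0}-I/7).
\]
The excess of $F$ over $F(I/7)$ falls from $\gamma/7$ to $6\gamma^4/7$. Thus the upper bound in~\eqref{eq:main} is an equality.

For qubits, the convolution of~\cite{BGJc} takes an odd number $K$ of copies, and each step adds two. We denote its output by $\boxtimes^K\rho$. Its characteristic function is~\cite{BGJc}
\begin{equation}\label{eq:qubit}
\Xi_{\boxtimes^K\rho}(p,q)=(-1)^{\frac{K-1}{2}p\cdot q}\,\Xi_\rho(p,q)^K.
\end{equation}
Here no period is needed.

\begin{prop}[\bf Monotonicity for qubits]\label{prop:qubit}
Let $\rho$ be an $n$-qubit state and let $F$ be admissible. For odd $K\ge1$ and even $k\ge2$,
\begin{align*}
0&\le F(\boxtimes^{K+k}\rho)-F(\M(\rho))\\
&\le\eta_k(\rho)\,\big[F(\boxtimes^K\rho)-F(\M(\rho))\big].
\end{align*}
In particular, $E_F(\boxtimes^{K+2}\rho)\le E_F(\boxtimes^K\rho)$ for every bipartition.
\end{prop}

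{\bf\textit{Separability under quantum convolution.---}}When condition (i) fails, Theorem~\ref{thm:main} provides some entanglement measure that increases. To reach the standard measures, we ask when a separable convolution can be followed by an entangled one.

\begin{thm}[\bf Inheritance of separability]\label{thm:sep}
Let $d$ be an odd prime, and let $\ba,\bb$ be weight lists. The following are equivalent, where $\rho$ ranges over bipartite states on any number of qudits.
\begin{enumerate}
\item[(i)] There are nonzero $\xi_1,\dots,\xi_r\in\Z_d$ and a possibly empty multiset $R$ such that
\[
\ba=\xi_1\bb\sqcup\dots\sqcup\xi_r\bb\sqcup R
\]
and, for some choice of a sign for each term,
\begin{equation}\label{eq:signs}
\sum_{j=1}^r\pm\xi_j^2=1,\qquad\sum_{a\in R}\pm a^2=0.
\end{equation}
\item[(ii)] If $\boxtimes_\bb\rho$ is separable, then $\boxtimes_\ba\rho$ is separable.
\item[(iii)] If $\boxtimes_\bb\rho$ is separable, then $E_D(\boxtimes_\ba\rho)=0$.
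\end{enumerate}
When (i) fails, there is a counterexample to (iii) in which $B$ holds a single qudit.
\end{thm}

Suppose that $|\bb|\ge2$ and $|\ba|=|\bb|+1$. The first equation in~\eqref{eq:signs} requires $r\ge1$, and there is no room for $r\ge2$. Then $R$ has exactly one element, so the second equation fails. This proves the next statement.

\begin{cor}[\bf Revival of entanglement]\label{cor:revival}
For every odd prime $d$, every nontrivial $(s,t)$ and every $L\ge1$, there is a bipartite state $\rho$ such that $\boxtimes_L\rho$ is separable and $E_D(\boxtimes_{L+1}\rho)>0$.
\end{cor}

{\bf\textit{Entanglement gain in the first convolution.---}}There can be no revival at $L=0$, because $\rho\boxtimes\rho$ is prepared from $\rho\ot\rho$ by local operations. Together with subadditivity of $E_F$, this observation gives
\begin{equation}\label{eq:two}
E_F(\rho\boxtimes\rho)\le2E_F(\rho).
\end{equation}
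Although the convolution discards half of the qudits, the constant cannot be lowered.

\begin{thm}[\bf Optimal entanglement gain]\label{thm:double}
For every odd prime $d$, every nontrivial $(s,t)$ and every $0<\delta<1$, there is a bipartite state $\rho$ on sufficiently many qudits with
\[
E_D(\rho\boxtimes\rho)\ge(2-\delta)E_F(\rho)>0.
\]
Consequently, the supremum of $E_F(\rho\boxtimes\rho)/E_F(\rho)$ over entangled states on any number of qudits equals $2$.
\end{thm}

The proof builds on the discovery of Bu and Jaffe that a beam splitter with a nonstabilizer environment can transmit quantum information~\cite{BJ}. The pure environments that do so were characterized in~\cite{XKZF}. We need one environment and one code that work at both input ports, and we construct them explicitly. A Bell pair carried by either copy of $\rho$ then reaches the retained output.

{\bf Example: Standard entanglement measures--}
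Let $E$ satisfy $E_D\le E\le E_F$. This includes $E_F$, $E_D$, the entanglement cost, the relative entropy of entanglement and the squashed entanglement~\cite{HHHH}. By Corollary~\ref{cor:revival} and Theorem~\ref{thm:double}, for every nontrivial $(s,t)$ and every $L\ge0$ there is a state with
\[
E(\boxtimes_{L+1}\rho)>E(\boxtimes_L\rho).
\]
The same state works for all these measures. This contrasts with the negative conditional entropy, which never increases~\cite{Bu}. Table~\ref{tab:sum} summarizes the results.

\begin{table}[!htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|}
\hline
Convolution steps & Behavior\\
\hline
Qubits, one step & No admissible $F$ increases\\
\hline
Qudits, $k$ steps with \eqref{eq:period} & No admissible $F$ increases\\
\hline
Qudits, any other $k$ & Some admissible $F$ can increase\\
\hline
Qudits, $0\to1$ & $E_F$ can almost double\\
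\hline
Qudits, $L\to L+1$, $L\ge1$ & Entanglement can revive\\
\hline
\end{tabular}
\caption{\label{tab:sum}Monotonicity under repeated convolution. The qudit rows assume odd prime $d$ and nontrivial $(s,t)$.}
\end{table}

\section{Conclusion and Discussion}

We have refined the extremality of stabilizer states into a contraction along the central limit theorem, and found its exact range of validity in odd prime dimension. Inclusion of weight lists governs the class of all admissible functions. Signed sums of squared weights govern separability. The failure of stepwise monotonicity for qudits comes from the arithmetic of the weights, and does not occur for the qubit convolution.

Our counterexamples use a number of qudits that depends on the weights and, in Theorem~\ref{thm:double}, on the accuracy. We have not determined what happens for a fixed small system, such as one qudit per party. For composite $d$ the contraction estimate of Lemma~\ref{lem:contract} remains valid, but our two classifications use that $\Z_d$ is a field. It would also be interesting to describe all admissible functions that, like the negative conditional entropy, are monotone at every step.

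\clearpage
\onecolumngrid
\appendix

\section{Extremality along quantum convolution}

For a probability distribution $\mu$ on $V^n$, write
\[
\mathcal N_\mu(\tau)=\sum_y\mu(y)\,w(y)\tau w(y)^\dag,\qquad
\hat\mu(x)=\sum_y\mu(y)\,\omega^{[y,x]}.
\]
The commutation relation gives $\Xi_{\mathcal N_\mu(\tau)}=\hat\mu\,\Xi_\tau$. Each $w(y)$ is a product of single-qudit unitaries, so $F(\mathcal N_\mu(\tau))\le F(\tau)$ for every admissible $F$.

Let $d$ be an odd prime and $h\in\Z_d$. We call $f:V^n\to\mathbb C$ \emph{$h$-positive} if $f(0)=1$ and the matrix
\[
\big(\omega^{-2^{-1}h[x,y]}f(x-y)\big)_{x,y\in V^n}
\]
is positive semidefinite. The following facts are finite versions of standard ones~\cite{Werner,Narcowich,DF,Goodarzi}.

\begin{lem}\label{lem:pos}
Let $d$ be an odd prime.
\begin{enumerate}
\item[(a)] The $1$-positive functions are the characteristic functions of states. The $0$-positive functions are the functions $\hat\mu$ with $\mu$ a probability distribution.
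\item[(b)] If $f_1,\dots,f_k$ are $1$-positive and $\lambda_1,\dots,\lambda_k\ne0$, then $\prod_if_i(\lambda_ix)$ is $\big(\sum_i\pm\lambda_i^2\big)$-positive for every choice of signs.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The operator $\rho=d^{-n}\sum_xf(x)w(x)$ has trace $f(0)$ and satisfies $\Tr[\rho\,w(x)^\dag w(y)]=\omega^{-2^{-1}[x,y]}f(x-y)$. This matrix is positive semidefinite exactly when $\Tr[\rho A^\dag A]\ge0$ for all $A$, that is, when $\rho\ge0$. For $h=0$, the matrix is diagonalized by the characters of $V^n$, and its eigenvalues are $d^{2n}$ times the Fourier coefficients of $f$.

(b) Let $f$ be $h$-positive. Relabeling rows and columns by $x\mapsto\lambda x$ shows that $f(\lambda x)$ is $\lambda^2h$-positive. Transposing the matrix and relabeling by $x\mapsto-x$ shows that $f$ is $(-h)$-positive. By the Schur product theorem, the product of an $h$-positive and an $h'$-positive function is $(h+h')$-positive.
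\end{proof}

The next lemma is a quantitative form of the averaging argument in~\cite{Bu}. It holds in every dimension, and it reduces to~\eqref{eq:Bu} when $\mu$ is the point mass at $0$.

\begin{lem}\label{lem:contract}
Let $d\ge2$, let $\tau$ be a state, and put $G=G_\tau$. Let $\mu$ be a probability distribution with $|\hat\mu|=1$ on $G$, and put $\eta=|G|^{-1}\sum_{x\notin G}|\hat\mu(x)|$. Then every admissible $F$ satisfies $F(\M(\mathcal N_\mu(\tau)))=F(\M(\tau))$ and
\[
0\le F(\mathcal N_\mu(\tau))-F(\M(\tau))\le\min\{1,\eta\}\,\big[F(\tau)-F(\M(\tau))\big].
\]
\end{lem}

\begin{proof}
Let $\tau'=\mathcal N_\mu(\tau)$ and $G^\perp=\{y:[y,x]=0\text{ for all }x\in G\}$. For $x\in G$, the equality $|\hat\mu(x)|=1$ forces $\omega^{[y,x]}=\hat\mu(x)$ for every $y$ in the support of $\mu$. So $\mu$ is supported on one coset $C=y_0+G^\perp$, which has $d^{2n}/|G|$ elements. The uniform distribution $\mu_C$ on this coset has transform $\omega^{[y_0,x]}1_G(x)=\hat\mu(x)1_G(x)$. Since $G_{\tau'}=G$, comparison of characteristic functions gives
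\[
\M(\tau')=\mathcal N_{\mu_{G^\perp}}(\tau')=\mathcal N_{\mu_C}(\tau)=w(y_0)\M(\tau)w(y_0)^\dag,
\]
where $\mu_{G^\perp}$ is uniform on $G^\perp$. Hence $F(\M(\tau))=F(\M(\tau'))\le F(\tau')\le F(\tau)$. This proves the lemma when $\eta\ge1$.

Suppose that $\eta<1$. For $y\in C$, Fourier inversion gives
\[
\mu(y)=d^{-2n}\sum_x\hat\mu(x)\omega^{-[y,x]}\ge d^{-2n}|G|(1-\eta)=(1-\eta)\mu_C(y).
\]
Thus $\mu=(1-\eta)\mu_C+\eta\mu'$ for some probability distribution $\mu'$. Convexity now yields $F(\tau')\le(1-\eta)F(\M(\tau))+\eta F(\tau)$.
\end{proof}

The converse in Theorem~\ref{thm:main} rests on the following rigidity statement. We use a standard fact about separable channels between fixed finite-dimensional systems. By Carath\'eodory's theorem for cones, applied to Choi matrices, they can all be written with the same finite number of product Kraus operators. These operators have norm at most $1$, and limits of product operators are product operators. In particular, the separable channels form a compact convex set.

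\begin{lem}\label{lem:rigid}
Let $d$ be an odd prime, and let $\ba,\bb$ be weight lists of lengths $m$ and $l$. Let $A$ and $B$ each hold $n$ qudits, where $2n\ge l(2m+1)$. Suppose that for every state $\rho$ of $AB$ some separable channel maps $\boxtimes_\bb\rho$ to $\boxtimes_\ba\rho$. Then $\bb\subseteq\ba$ or $-\bb\subseteq\ba$.
\end{lem}

\begin{proof}
We perturb a maximally entangled state by Pauli errors of several different orders of magnitude. The more likely errors determine the channel, and the less likely ones detect the weights.

\emph{Step 1: Bell-diagonal states.}
Let $D=d^n$, $\ket{\Phi}=D^{-1/2}\sum_j\ket{j}\ket{j}$, and $\ket{\Phi_x}=(w(x)\ot I)\ket{\Phi}$ for $x\in V^n$. These vectors form an orthonormal basis. Since $w(p,q)^T=w(p,-q)$, the function $\Xi_\Phi$ is the indicator of the subspace $\{p_A=-p_B,\ q_A=q_B\}$. Moreover, $\Xi_{\Phi_x}(y_A,y_B)=\omega^{[x,y_A]}\Xi_\Phi(y_A,y_B)$. It follows from~\eqref{eq:conv} that
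\[
\rho=\sum_x\pi(x)\proj{\Phi_x}\quad\Longrightarrow\quad\boxtimes_\ba\rho=\sum_x\pi_\ba(x)\proj{\Phi_x},
\]
where $\pi_\ba$ is the law of $\sum_ia_ix_i$ for independent $x_i$ of law $\pi$.

\emph{Step 2: The test states.}
Let $e_1,\dots,e_{2n}$ be the standard basis of $V^n$. Let $\mathcal L$ be the set of lines through the origin spanned by some $e_k$, or by some $e_k+e_{k'}$ with $k\ne k'$. Choose pairwise distinct numbers $\nu_\ell\in[1,2)$ for $\ell\in\mathcal L$. Choose vectors $z_1,\dots,z_l\in\{0,1\}^{2n}$ with disjoint supports, each of size $2m+1$. None of them lies on a line of $\mathcal L$. Define
\[
\nu(0)=0,\qquad\nu(x)=\nu_\ell\ \text{ for }x\in\ell\setminus\{0\},\qquad\nu(z_j)=2,\qquad\nu(x)=\infty\ \text{ otherwise}.
\]
For $0<\epsilon<1$, take $\pi(x)$ proportional to $\epsilon^{\nu(x)}$, with $\epsilon^\infty=0$. Then $\pi_\ba(x)$ is bounded above and below by positive constants, independent of $\epsilon$, times $\epsilon^{\nu_\ba(x)}$, where
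\[
\nu_\ba(x)=\min\Big\{\sum_i\nu(x_i):\ \sum_ia_ix_i=x\Big\}.
\]
The same holds for $\bb$. A representation of cost less than $2$ has at most one nonzero term, and that term lies on a line of $\mathcal L$. Therefore
\begin{equation}\label{eq:low}
\min\{\nu_\ba,2\}=\min\{\nu_\bb,2\}=\min\{\nu,2\}.
\end{equation}

For each $\epsilon$, let $K_h^\epsilon$ be product Kraus operators of a channel as in the hypothesis, with their number independent of $\epsilon$. They satisfy $|\langle\Phi_y|K_h^\epsilon|\Phi_x\rangle|^2\pi_\bb(x)\le\pi_\ba(y)$. Along a sequence $\epsilon\to0$ they converge to operators $K_h=A_h\ot B_h$ with $\sum_hK_h^\dag K_h=I$ and
\begin{equation}\label{eq:filter}
\langle\Phi_y|K_h|\Phi_x\rangle=0\qquad\text{whenever }\nu_\ba(y)>\nu_\bb(x).
\end{equation}

\emph{Step 3: One Kraus operator is a multiple of a unitary.}
Taking $x=0$ in~\eqref{eq:filter} gives $K_h\ket{\Phi}=\gamma_h\ket{\Phi}$ for scalars $\gamma_h$. Equivalently, $A_hB_h^T=\gamma_hI$. By the Cauchy--Schwarz inequality,
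\[
1=\sum_h|\gamma_h|^2=\frac1{D^2}\sum_h\big|\Tr[A_hB_h^T]\big|^2\le\frac1{D^2}\sum_h\Tr[A_h^\dag A_h]\Tr[B_h^\dag B_h]=1.
\]
So equality holds in each term. For an index with $\gamma_h\ne0$, this makes $B_h^T$ proportional to $A_h^\dag$, and then $A_hA_h^\dag$ is proportional to $I$. Thus $K_h$ is a nonzero multiple of $U\ot\overline U$ for a unitary $U$. Put $\Theta(Y)=UYU^\dag$. Since $(U\ot\overline U)(Y\ot I)\ket{\Phi}=(\Theta(Y)\ot I)\ket{\Phi}$, Eq.~\eqref{eq:filter} becomes
\begin{equation}\label{eq:Theta}
\Theta(w(x))\in\operatorname{span}\{w(y):\nu_\ba(y)\le\nu_\bb(x)\}.
\end{equation}

\emph{Step 4: The unitary acts on labels by a sign.}
By~\eqref{eq:low} and~\eqref{eq:Theta}, for each $c<2$ the map $\Theta$ sends $\operatorname{span}\{w(x):\nu(x)\le c\}$ into itself, and hence onto itself. It preserves the Hilbert--Schmidt inner product, so it preserves the orthogonal differences of these nested spaces. As the $\nu_\ell$ are distinct, it preserves $\operatorname{span}\{w(x):x\in\ell\setminus\{0\}\}$ for each $\ell\in\mathcal L$.

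Write $\Theta(w(e_k))=\sum_{\lambda\ne0}f_k(\lambda)w(\lambda e_k)$. For $k\ne k'$, the product $\Theta(w(e_k))\Theta(w(e_{k'}))$ is proportional to $\Theta(w(e_k+e_{k'}))$, so its Pauli labels lie on the line through $e_k+e_{k'}$. Its coefficient at $\lambda e_k+\lambda'e_{k'}$ is $f_k(\lambda)f_{k'}(\lambda')$ times a phase. Hence $f_k(\lambda)f_{k'}(\lambda')=0$ for $\lambda\ne\lambda'$. No $f_k$ vanishes identically, so all the $f_k$ are supported at one common value $\lambda$. By multiplicativity, $\Theta(w(x))$ is a nonzero multiple of $w(\lambda x)$ for every $x$. Preservation of the commutation relations gives $\lambda^2=1$.

\emph{Step 5: Reading off the weights.}
The vector $z=\sum_jb_jz_j$ has $\nu_\bb(z)\le2l$. By~\eqref{eq:Theta}, we can write $\lambda z=\sum_ia_ix_i$ with $\sum_i\nu(x_i)\le2l$. At most $l$ of the $x_i$ belong to $\{z_1,\dots,z_l\}$. The others lie on lines of $\mathcal L$, so together they occupy at most $2m$ coordinates. Each $z_j$ therefore has a nonzero coordinate that none of them occupies. Evaluating at this coordinate gives
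\[
\lambda b_j=\sum_{i:\,x_i=z_j}a_i.
\]
Since $b_j\ne0$, each $z_j$ occurs at least once among the $x_i$, and hence exactly once. Thus $\lambda\bb\subseteq\ba$ with $\lambda=\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first note that for every weight list $\ba$ and every admissible $F$,
\begin{equation}\label{eq:mean}
G_{\boxtimes_\ba\rho}=G_\rho,\qquad F(\M(\boxtimes_\ba\rho))=F(\M(\rho)).
\end{equation}
The first identity follows from~\eqref{eq:conv}, because $G_\rho$ is a subspace. For $x,y\in G_\rho$ we have $w(x)w(y)=w(x+y)$, so $\Xi_\rho$ restricts to a character $\omega^{[z,x]}$ of $G_\rho$ for some $z\in V^n$. The restriction of $\Xi_{\boxtimes_\ba\rho}$ is $\omega^{[z',x]}$ with $z'=(\sum_ia_i)z$. The two mean states are thus conjugate by $w(z'-z)$, which gives the second identity.

(i)$\Rightarrow$(ii) and~\eqref{eq:main}. Write $\ba=\lambda\bb\sqcup R$ with $\lambda=\pm1$ and $|R|=k$. The state $\tau=\boxtimes_{\lambda\bb}\rho$ is either $\boxtimes_\bb\rho$ or its conjugate by the parity $\ket{j}\mapsto\ket{-j}$ on every qudit. In particular $F(\tau)=F(\boxtimes_\bb\rho)$. Since both lists have square sum $1$, we have $\sum_{a\in R}a^2=0$. By Lemma~\ref{lem:pos},
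\[
\prod_{a\in R}\Xi_\rho(ax)=\hat\mu(x)
\]
for a probability distribution $\mu$. Hence $\boxtimes_\ba\rho=\mathcal N_\mu(\tau)$, which proves (ii). Moreover, $|\hat\mu|=1$ on $G_\tau=G_\rho$. Multiplication by a nonzero scalar permutes the complement of $G_\rho$, so for $k\ge1$ H\"older's inequality gives
\[
\sum_{x\notin G_\rho}|\hat\mu(x)|\le\sum_{x\notin G_\rho}|\Xi_\rho(x)|^k.
\]
Lemma~\ref{lem:contract} and~\eqref{eq:mean} now give~\eqref{eq:main}, including the case $k=0$.

(ii)$\Rightarrow$(iii) follows from convexity and local unitary invariance. (iii)$\Rightarrow$(iv) holds because a convex entanglement measure is admissible.

(iv)$\Rightarrow$(v). We use the usual construction of monotones from a separating hyperplane; see, for example,~\cite{TR}. Suppose that (v) fails for $\rho$. The images of $\boxtimes_\bb\rho$ under separable channels form a compact convex set that omits $\boxtimes_\ba\rho$. So there is a Hermitian $W$ with $\Tr[W(\boxtimes_\ba\rho)]>\max_\Lambda\Tr[W\Lambda(\boxtimes_\bb\rho)]$. For a bipartite state $\tau$, define
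\[
E(\tau)=\max_\Lambda\Tr[W\Lambda(\tau)]-\max_{\sigma\text{ separable}}\Tr[W\sigma],
\]
where $\Lambda$ ranges over separable channels from the system of $\tau$ to that of $\rho$. This function is convex and continuous. It does not increase under separable channels, since these are closed under composition. Separable channels can prepare any separable state and preserve separability, so $E$ is nonnegative and vanishes on separable states. Taking the identity channel shows that $E(\boxtimes_\ba\rho)>E(\boxtimes_\bb\rho)$, so (iv) fails.

(v)$\Rightarrow$(i) is Lemma~\ref{lem:rigid}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:period}]
By Theorem~\ref{thm:main}, we must decide when, for every $L$, one of the lists $\pm\ba^{(L)}$ is contained in $\ba^{(L+k)}$. From~\eqref{eq:aL} we always have $s^k\ba^{(L)}\subseteq\ba^{(L+k)}$. Cancelling the common entries $t,\dots,ts^{L-1}$ also shows that
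\[
\ba^{(L)}\subseteq\ba^{(L+k)}\iff s^k=1\ \text{ or }\ ts^j=1\text{ for some }0\le j<k.
\]
Hence~\eqref{eq:period} is sufficient. Now assume that~\eqref{eq:period} fails. It remains to find one $L$ with $-\ba^{(L)}\not\subseteq\ba^{(L+k)}$.

If $-1$ is not a power of $s$, take $L=2$. The two entries $-t$ and $-ts$ lie outside $\{ts^j:j\ge0\}$, whereas at most one entry of $\ba^{(2+k)}$ does.

Otherwise $s$ has even order $2h$, with $s^h=-1$ and $k\ne h$. In this case
\[
-\ba^{(L)}=(s^{L+h},\ ts^h,\dots,ts^{L+h-1}).
\]
If $k<h$, take $L=h$. The $h-k$ entries $ts^j$ with $h+k\le j<2h$ differ from every $ts^j$ with $0\le j<h+k$. An inclusion would have to match all of them with the single entry $s^{h+k}$. This forces $k=h-1$ and $t=1$, which is excluded.

If $k>h$, choose $L$ with $s^{L+h}\notin\{t,\dots,ts^{h-1}\}$. This is possible because $s^{L+h}$ takes $2h$ values. After cancelling $ts^h,\dots,ts^{L+h-1}$, an inclusion would require $s^{L+h}=s^{L+k}$, or $s^{L+h}=ts^j$ with $L+h\le j<L+k$. Either equation implies~\eqref{eq:period}, a contradiction.

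Finally, $s^k=\pm1$ for every multiple $k$ of $\kappa$, and this gives the chain. Writing $L=j+k$ with $0\le j<\kappa$ and $\kappa\mid k$, we obtain from~\eqref{eq:main}
\[
0\le F(\boxtimes_L\rho)-F(\M(\rho))\le\eta_k(\rho)\max_{0\le i<\kappa}\big[F(\boxtimes_i\rho)-F(\M(\rho))\big].
\]
The right side decays exponentially in $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qubit}]
Consider $\mu(y)=2^{-n}\Tr[\rho\,w(y)\rho^Tw(y)]\ge0$, the Bell sampling distribution of $\rho$~\cite{Montanaro}. Since $\Xi_{\rho^T}(p,q)=(-1)^{p\cdot q}\Xi_\rho(p,q)$, expansion in the Pauli basis gives
\[
\mu(y)=4^{-n}\sum_{x=(p,q)}(-1)^{[y,x]}(-1)^{p\cdot q}\,\Xi_\rho(x)^2,\qquad\text{so}\qquad\hat\mu(p,q)=(-1)^{p\cdot q}\,\Xi_\rho(p,q)^2.
\]
Let $\mu_k$ be the law of a sum of $k/2$ independent samples from $\mu$. By~\eqref{eq:qubit}, $\boxtimes^{K+k}\rho=\mathcal N_{\mu_k}(\boxtimes^K\rho)$. Also $|\hat\mu_k|=|\Xi_\rho|^k$ and $G_{\boxtimes^K\rho}=G_\rho$. Lemma~\ref{lem:contract} with $\tau=\rho$ shows that $F(\M(\boxtimes^K\rho))=F(\M(\rho))$ for every odd $K$. The same lemma with $\tau=\boxtimes^K\rho$ gives the stated inequalities. The last assertion follows because $E_F$ is admissible.
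\end{proof}

\section{Separability under quantum convolution}

For $c,z\in\Z_d^n$, write $\rho[c,z]=\langle c+z|\rho|c-z\rangle$. Since $d$ is odd, every matrix entry has exactly one such representation. The identity $w(p,2z)=\sum_c\omega^{p\cdot c}\kb{c+z}{c-z}$ gives $\Xi_\rho(p,2z)=\sum_c\omega^{-p\cdot c}\rho[c,z]$. Therefore~\eqref{eq:conv} is equivalent to
\begin{equation}\label{eq:entries}
(\boxtimes_\ba\rho)[c,z]=\sum_{y_1,\dots,y_m:\ \sum_ia_iy_i=c}\ \prod_{i=1}^m\rho[y_i,a_iz].
\end{equation}
We will use the theorem that every two-qubit state whose partial transpose is not positive semidefinite has $E_D>0$~\cite{HHH}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(i)$\Rightarrow$(ii). Suppose that $\tau=\boxtimes_\bb\rho$ is separable. We have
\[
\Xi_{\boxtimes_\ba\rho}(x)=\prod_{j=1}^r\Xi_\tau(\xi_jx)\cdot\prod_{a\in R}\Xi_\rho(ax).
\]
Expand each copy of $\tau$ as a mixture of product states. The first product becomes a convex combination of functions
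\[
\prod_j\Xi_{\sigma_j}(\xi_jx_A)\cdot\prod_j\Xi_{\sigma'_j}(\xi_jx_B),
\]
with $\sigma_j$ states of $A$ and $\sigma_j'$ states of $B$. By Lemma~\ref{lem:pos} and the first equation in~\eqref{eq:signs}, each such function is the characteristic function of a product state. By the second equation, the product over $R$ equals $\hat\mu$ for a probability distribution $\mu$. So $\boxtimes_\ba\rho$ is the image of a separable state under $\mathcal N_\mu$, and is separable.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $m=|\ba|$ and $l=|\bb|$. We construct a state with $m$ weak coherences, and add diagonal terms that make its $\bb$-convolution separable. These terms are placed in general position, so that they can do the same for the $\ba$-convolution only when (i) holds.

\emph{Step 1: The state.}
Let $\Gamma$ be the finite, possibly empty, set of pairs $g=(\varphi_g,\lambda_g)$ such that $\varphi_g:\{1,\dots,l\}\to\{1,\dots,m\}$, $\lambda_g\in\Z_d\setminus\{0\}$, and
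\begin{equation}\label{eq:Gamma}
\lambda_gb_j\in\{a_{\varphi_g(j)},\,-a_{\varphi_g(j)}\}\qquad\text{for every }j.
\end{equation}
This set is invariant under $\lambda_g\mapsto-\lambda_g$. Take $n=2+m+(l-1)|\Gamma|$, and name the standard basis vectors of $\Z_d^n$
\[
e_A,\quad e_B,\quad c_1,\dots,c_m,\quad y_{g,j}\quad(g\in\Gamma,\ 1\le j<l).
\]
Party $B$ holds the qudit of the coordinate $e_B$, and $A$ holds all the others. Put $u=e_A+e_B$, $v=e_A-e_B$ and $c_g=\sum_jb_jc_{\varphi_g(j)}$. For each $g$, define one more vector $y_{g,l}$ by
\begin{equation}\label{eq:gadget}
\sum_{j=1}^lb_jy_{g,j}=c_g+\lambda_gv.
\end{equation}
Let $Q$ consist of the $2m$ distinct vectors $c_i\pm a_iu$ and all the vectors $y_{g,j}$ with $1\le j\le l$. For $0<\epsilon\le1$, define
\[
\rho=\frac1{|Q|}\Big[\sum_{y\in Q}\proj{y}+\epsilon\sum_{i=1}^m\big(\kb{c_i+a_iu}{c_i-a_iu}+\kb{c_i-a_iu}{c_i+a_iu}\big)\Big].
\]
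The off-diagonal terms lie in disjoint $2\times2$ blocks, so $\rho$ is a state. Its entries are nonnegative, so there is no cancellation in~\eqref{eq:entries}. In particular, the diagonal of $\boxtimes_\ba\rho$ is independent of $\epsilon$, and is positive exactly on
\[
Q_\ba=\Big\{\sum_ia_iy_i:\ y_1,\dots,y_m\in Q\Big\}.
\]
The same holds for $\bb$.

\emph{Step 2: The state $\boxtimes_\bb\rho$ is separable for small $\epsilon$.}
The only nonzero entries $\rho[y,z]$ with $z\ne0$ are $\rho[c_i,\pm a_iu]=\epsilon/|Q|$. Hence~\eqref{eq:entries} and the symmetry of $\Gamma$ give
\[
\boxtimes_\bb\rho=\Delta+\epsilon'\sum_{g\in\Gamma}H_g,\qquad
H_g=\kb{c_g+\lambda_gu}{c_g-\lambda_gu}+\kb{c_g-\lambda_gu}{c_g+\lambda_gu},
\]
where $\Delta$ is the diagonal part and $\epsilon'=\frac12(\epsilon/|Q|)^l$.

The four vectors $c_g\pm\lambda_gu$ and $c_g\pm\lambda_gv$ belong to $Q_\bb$. For the first two, use~\eqref{eq:Gamma} and
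\[
c_g\pm\lambda_gu=\sum_jb_j\big(c_{\varphi_g(j)}\pm\lambda_gb_ju\big).
\]
For the other two, use~\eqref{eq:gadget} for the pairs $(\varphi_g,\pm\lambda_g)$. These four vectors form the product set $\{c_g\pm\lambda_ge_A\}\times\{\pm\lambda_ge_B\}$, so they label a two-qubit subspace with one qubit on each side. Let $\Pi_g$ be its projector. In terms of the Pauli matrices of these two qubits,
\[
\Pi_g+H_g=\tfrac12(I+\sigma_x\ot\sigma_x)+\tfrac12(I-\sigma_y\ot\sigma_y).
\]
Each summand is positive semidefinite and diagonal in a product basis, and is therefore separable. For small $\epsilon$, the diagonal matrix $\Delta-\epsilon'\sum_g\Pi_g$ is nonnegative. Adding $\epsilon'\sum_g(\Pi_g+H_g)$ to it shows that $\boxtimes_\bb\rho$ is separable. Fix such an $\epsilon>0$.

\emph{Step 3: A condition on the diagonal of $\boxtimes_\ba\rho$.}
Let $c_*=\sum_ia_ic_i$. The term $y_i=c_i$ in~\eqref{eq:entries} shows that $(\boxtimes_\ba\rho)[c_*,u]>0$. Project $\boxtimes_\ba\rho$ locally onto the two-qubit subspace labeled by $c_*\pm u$ and $c_*\pm v$. The partial transpose of the result has a nonzero entry between $c_*+v$ and $c_*-v$. If $c_*+v\notin Q_\ba$, its diagonal entry at $c_*+v$ is zero, so it is not positive semidefinite. In that case $E_D(\boxtimes_\ba\rho)>0$. Thus (iii), applied to this one state, implies that
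\begin{equation}\label{eq:rep}
c_*+v=\sum_{i=1}^ma_iy_i\qquad\text{for some }y_1,\dots,y_m\in Q.
\end{equation}

\emph{Step 4: Equation~\eqref{eq:rep} implies (i).}
For each $i$, fix one description of $y_i$, either as $c_{i'}\pm a_{i'}u$ for an index $i'$ depending on $i$, or as some $y_{g,j}$. Let $J$ be the set of indices $i$ of the first kind. Let $\beta_{g,j}$ be the sum of the $a_i$ over the indices described by $(g,j)$.

For $j<l$, the coefficient of the basis vector $y_{g,j}$ in~\eqref{eq:rep} gives $\beta_{g,j}-\beta_{g,l}b_j/b_l=0$. Thus $\beta_{g,j}=\xi_gb_j$ for all $j\le l$, where $\xi_g=\beta_{g,l}/b_l$. By~\eqref{eq:gadget}, the indices attached to $g$ contribute $\xi_g(c_g+\lambda_gv)$ to the sum. Let $\Gamma'=\{g:\xi_g\ne0\}$. For $g\in\Gamma'$, each of the $l$ descriptions $(g,j)$ is used at least once. Therefore
\[
|J|+l\,|\Gamma'|\le m.
\]
The component of~\eqref{eq:rep} in the span of $c_1,\dots,c_m$ reads
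\[
\sum_{i=1}^ma_ic_i=\sum_{i\in J}a_ic_{i'}+\sum_{g\in\Gamma'}\sum_{j=1}^l\xi_gb_j\,c_{\varphi_g(j)}.
\]
All $m$ basis vectors occur on the left. The right side has at most $m$ terms, each a multiple of one basis vector. So it has exactly one term for each $c_i$, and the coefficients agree term by term:
\[
a_{i'}=a_i\quad(i\in J),\qquad a_{\varphi_g(j)}=\xi_gb_j\quad(g\in\Gamma',\ 1\le j\le l).
\]
In particular, $\ba$ is the union of the lists $\xi_g\bb$ for $g\in\Gamma'$ and the multiset $R=(a_i)_{i\in J}$. By~\eqref{eq:Gamma}, we also have $\lambda_g=\pm\xi_g$ for $g\in\Gamma'$.

Finally, $u$ and $v$ are linearly independent because $d$ is odd. Their coefficients in~\eqref{eq:rep} give
\[
0=\sum_{i\in J}\pm a_ia_{i'}=\sum_{a\in R}\pm a^2,\qquad
1=\sum_{g\in\Gamma'}\xi_g\lambda_g=\sum_{g\in\Gamma'}\pm\xi_g^2.
\]
This proves (i). We used (iii) only for a state in which $B$ holds one qudit, so the last assertion of the theorem follows as well.
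\end{proof}

\section{Entanglement gain in the first convolution}

The code below stores a qubit in the position of a single excitation, in the spirit of pulse-position modulation. The retained output of the beam splitter identifies this position, while in the discarded output it is hidden among many similar excitations.

\begin{lem}\label{lem:code}
Let $d$ be an odd prime and let $(s,t)$ be nontrivial. For each $M\ge2$ there are a pure state $\alpha$ of $2M$ qudits, an isometric encoding $\mathcal E$ of a qubit into $2M$ qudits, and decoding channels $\mathcal D_1,\mathcal D_2$, such that both qubit channels
\[
\tau\mapsto\mathcal D_1\big(\mathcal E(\tau)\boxtimes\alpha\big),\qquad
\tau\mapsto\mathcal D_2\big(\alpha\boxtimes\mathcal E(\tau)\big)
\]
converge to the identity channel as $M\to\infty$.
\end{lem}

\begin{proof}
Let $S=\{-t/s,\,-s/t\}\subset\Z_d$, a set of one or two nonzero elements. Put $p=M^{-1/2}$ and $q=p/|S|$. Split the $2M$ sites into two sets $I_0,I_1$ of size $M$, and let $e_i$ denote the standard basis vectors of $\Z_d^{2M}$. The environment and the code vectors are
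\[
\ket{\alpha}=\Big(\sqrt{1-p}\ket{0}+\sqrt q\sum_{y\in S}\ket{y}\Big)^{\ot2M},\qquad
\ket{\bar k}=\frac1{\sqrt M}\sum_{i\in I_k}\ket{e_i}\quad(k=0,1).
\]

Suppose that the signal is $\ket{x}$ and the environment is $\ket{y}$. After multiplying each output label by a fixed nonzero scalar, the output of~\eqref{eq:BS} is $\ket{x+\theta y}\ket{x-y/\theta}$. Here $\theta=t/s$ if the signal enters the first port, and $\theta=s/t$ if it enters the second. The rescaling of the retained output is absorbed into the decoder. Substituting $y=-\theta z$, both channels have a dilation of the form
\begin{equation}\label{eq:dilation}
W\ket{x}=\sum_zf(z)\ket{x-\theta^2z}\ket{x+z},\qquad f(z)=\langle-\theta z|\alpha\rangle\ge0,
\end{equation}
where the second register is discarded.

In both cases $S=\{-\theta,-1/\theta\}$. Under the probability distribution $f(z)^2$, the coordinates $z_j$ are independent and take values in $\{0,1,\theta^{-2}\}$, with $\Pr[z_j=0]=1-p$ and $\Pr[z_j=1]=q$. Thus, on the support of $f$, every coordinate of $-\theta^2z$ lies in $\{0,-\theta^2,-1\}$. None of these values equals $1$, because $d$ is odd and $s^2+t^2\ne0$.

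For $z$ in the support of $f$ with $z_i=1$, let $\chi(i,z)$ be the string $-\theta^2z$ with its $i$th coordinate replaced by $1$. This is its only coordinate equal to $1$, so the map $(i,z)\mapsto\chi(i,z)$ is injective. The summand of $W\ket{e_i}$ indexed by $z-e_i$ in~\eqref{eq:dilation} is
\begin{equation}\label{eq:term}
\sqrt{\frac{1-p}{q}}\,f(z)\,\ket{\chi(i,z)}\ket{z}.
\end{equation}

Let $n_k(z)$ be the number of $i\in I_k$ with $z_i=1$. Let $\Omega$ be the set of $z$ in the support of $f$ with $n_0(z)>0$ and $n_1(z)>0$. Define
\[
\ket{k,z}=\frac1{\sqrt{n_k(z)}}\sum_{i\in I_k:\,z_i=1}\ket{\chi(i,z)}\quad(z\in\Omega),\qquad
\ket{T_k}=\sum_{z\in\Omega}f(z)\ket{k,z}\ket{z}.
\]
The vectors $\ket{k,z}$ are orthonormal, and $\ket{T_k}$ has norm at most $1$. All amplitudes are nonnegative, so keeping only the summands~\eqref{eq:term} gives
\[
\langle T_k|W|\bar k\rangle\ge\sqrt{1-p}\,\sum_{z\in\Omega}f(z)^2\sqrt{\frac{n_k(z)}{qM}}.
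\]
Each $n_k$ is binomial with mean $qM\to\infty$. By Chebyshev's inequality, $n_k/(qM)\to1$ in probability, and $\Pr[\Omega]\to1$. Since also $p\to0$, the overlap tends to $1$. Hence $\|W\ket{\bar k}-\ket{T_k}\|\to0$ for $k=0,1$.

Let the decoder have the Kraus operators $\sum_k\kb{k}{k,z}$ for $z\in\Omega$, and let it output a fixed state on the orthogonal complement of the vectors $\ket{k,z}$. Discarding the second register and decoding maps $\kb{T_k}{T_{k'}}$ to $\Pr[\Omega]\,\kb{k}{k'}$. The image of $\kb{k}{k'}$ under the full qubit channel therefore converges to $\kb{k}{k'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Give each party one flag qudit and $2M$ further qudits. With the notation of Lemma~\ref{lem:code}, let $\beta$ be the projector onto $(\ket{\bar0}\ket{\bar0}+\ket{\bar1}\ket{\bar1})/\sqrt2$. For $0<\epsilon<1$, put
\[
\rho=(1-\epsilon)\proj{00}\ot(\alpha\ot\alpha)+\epsilon\proj{11}\ot\beta,
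\]
where the first factor holds the two flags. This decomposition gives $E_F(\rho)\le\epsilon$. Reading the flags yields $\beta$ with positive probability, so $\rho$ is entangled and $E_F(\rho)>0$.

The convolution is bilinear and acts qudit by qudit. Therefore the two flags of $\rho\boxtimes\rho$ are classical and equal. The four terms of its expansion have flag values $0$, $s$, $t$ and $s+t$. The terms with values $s$ and $t$ each have probability $\epsilon(1-\epsilon)$, and their remaining qudits are in the states
\[
\beta\boxtimes(\alpha\ot\alpha)\qquad\text{and}\qquad(\alpha\ot\alpha)\boxtimes\beta,
\]
respectively. The sets $\{s,t\}$ and $\{0,s+t\}$ are disjoint because $st\ne0$. If $s=t$, the two displayed states coincide, since they have the same characteristic function.

Each party now reads its own flag. On the value $s$ it applies $\mathcal D_1$, and on the value $t\ne s$ it applies $\mathcal D_2$. In these cases it records success. Otherwise it prepares $\ket{0}$ and records failure. The records of the two parties agree, and success has probability $2\epsilon(1-\epsilon)$. By Lemma~\ref{lem:code}, the two-qubit state $\sigma_M$ conditioned on success converges to a Bell state.

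The hashing inequality states that every bipartite state $\tau$ satisfies $E_D(\tau)\ge S(B)_\tau-S(AB)_\tau$, where $S$ is the von Neumann entropy~\cite{DW}. Apply it to the output of this local procedure, including the records. Their entropy cancels in the difference, and the failure branch contributes zero. Hence
\[
E_D(\rho\boxtimes\rho)\ge2\epsilon(1-\epsilon)\big[S(B)_{\sigma_M}-S(AB)_{\sigma_M}\big].
\]
The bracket tends to $1$ as $M\to\infty$. Taking $\epsilon=\delta/4$ and $M$ large gives
\[
E_D(\rho\boxtimes\rho)\ge(2-\delta)\epsilon\ge(2-\delta)E_F(\rho)>0.
\]
The value of the supremum follows from $E_D\le E_F$ and~\eqref{eq:two}.
\end{proof}

\end{document}
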